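\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\Th}{\widehat\Theta}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\reg}{reg}
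\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On Minimax Regret of Linear Contextual Bandits in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $d$-dimensional stochastic linear bandit over $T$ rounds, where each round offers at most $K$ actions that may depend on the unknown parameter and on the entire past. This dependence biases least squares, and Thompson sampling and optimistic algorithms protect themselves by inflating the standard error by a factor $\sqrt d$. With $r=\min\{K,d\}$, the best regret known in polynomial time for long horizons has been $\Ot(r^{1/2}\sqrt{dT})$. The minimax rate was recently shown to be $r^{1/4}\sqrt{dT}$ up to logarithms, and whether it can be attained in polynomial time was left open. We prove that it can. Our algorithm checks the ridge estimate by running gradient descent backward in time, which makes the noise at every past action a martingale, and corrects the estimate when a check fails. An inflation of $\Ot(r^{1/4})$ then suffices, with no diversity condition on the actions, and the running time is nearly linear in $KT$. The same algorithm is minimax optimal up to logarithms for every $K$, $d$ and $T$. In particular, it has dimension-free regret $\Ot(K^{1/4}T^{3/4})$, which matches the 1999 lower bound of Abe and Long.
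\end{abstract}

\section{Introduction}\label{sec:intro}

Online platforms use bandit algorithms to decide what to show while they are still learning what works. The options available at a given moment are rarely independent of earlier outcomes. Inventory depends on past sales, candidate lists come from models trained on past clicks, and sellers react to what they observe. A guarantee for such a system should therefore allow the options to adapt to the history.

The standard model is the stochastic linear bandit with changing action sets. In each of $T$ rounds, a decision-maker sees at most $K$ vectors in $\R^d$, selects one, and observes its inner product with an unknown parameter, corrupted by noise. If the action sets are fixed in advance, the minimax regret is $\sqrt{dT}$ up to logarithmic factors \citep{auer2002,chu2011,li2019}. The algorithms that attain this rate arrange for the design to be independent of the noise, which cannot be done when the action sets adapt.

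For adaptive action sets, the usual remedy is \emph{inflation}. The optimistic algorithm OFUL \citep{abbasi2011} and linear Thompson sampling, or LinTS \citep{thompson1933,agrawal2013,abeille2017}, multiply the standard error of the ridge estimate by about $\sqrt d$. With polynomially many actions, both have regret $\Ot(d\sqrt T)$. \citet{hamidi2020} showed that the danger behind this precaution is real. Small biases caused by adaptive sampling accumulate across coordinates, an action aligned with the resulting error is badly underestimated, and LinTS without inflation can have linear regret for exponentially many rounds. They also proposed using the data to decide when to inflate, and proved a guarantee under conditions on the distribution of the optimal action and on the shape of the confidence set. Their work leads to a general question: \emph{without such conditions, how much of the factor $\sqrt d$ must an efficient algorithm pay?}

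Let $r=\min\{K,d\}$. Combining the bounds above with the bound $\Ot(\sqrt{KdT})$ of inverse gap weighting \citep{abe1999,foster2020} shows that a factor $r^{1/2}$ is enough. \citet{jin2026} recently settled the statistical side of the question by proving that the minimax regret for long horizons is $r^{1/4}\sqrt{dT}$, up to logarithms. That paper leaves open whether a polynomial-time algorithm can have the same guarantee.

Our \emph{main contribution} is such an algorithm. When the actions and the parameter lie in the unit ball, its regret is
\begin{equation}\label{eq:rate}
\Ot\Big(\min\Big\{T,\ \min\{K,d\}^{1/4}\,\min\{d,\sqrt T\}^{1/2}\,\sqrt T\Big\}\Big),
\end{equation}
and no policy can improve on this by more than logarithmic factors, for any $K\ge2$, $d$ and $T$. Table~\ref{tab:rates} compares the result with earlier ones. For $K=d$, it improves on the earlier efficient guarantees by a factor $d^{1/4}$. For unbounded $d$, it gives $\Ot(K^{1/4}T^{3/4})$ in polynomial time. In that setting \citet{abe1999} proved an upper bound of order $K^{1/2}T^{3/4}$ and a lower bound of order $K^{1/4}T^{3/4}$.

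\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & $K\le d$ & $K\ge d$ & Polynomial time\\
\midrule
OFUL, inflated LinTS & $d\sqrt T$ & $d\sqrt T$ & yes\\
\citet{foster2020} & $\sqrt{KdT}$ & $\sqrt{KdT}$ & yes\\
\citet{jin2026} & $K^{1/4}\sqrt{dT}$ & $d^{3/4}\sqrt T$ & left open\\
This paper & $K^{1/4}\sqrt{dT}$ & $d^{3/4}\sqrt T$ & yes\\
\bottomrule
\end{tabular}
\caption{Regret with adaptive action sets for $T\ge d^2$, omitting factors logarithmic in $K$, $d$ and $T$.}
\label{tab:rates}
\end{table}

The algorithm repairs the estimate itself, so that much less inflation is needed. An adversary can align a new action with past noise, but it cannot align that action with noise that has not yet been drawn. Later data can therefore be used to check what the estimate says about earlier actions. Least squares on the later data does not give a valid check, because the later design is adaptive too. Gradient descent run from the newest observation to the oldest does. Each failed check yields a linear constraint on the parameter, and we use ridge regression subject to the constraints found so far. The central step of the analysis shows that these checks, although made in hindsight, control the errors that the estimate had at the time it was used.

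\subsection{Other related literature}

For a fixed action set, \citet{abeille2025} show that LinTS needs no inflation when the set is smooth and strongly convex, and \citet{gopalan2026} obtains regret $O(d\sqrt T)$ on any compact set with one linear optimization per round. \citet{luo2023} monitor the geometry of the confidence set and switch to OFUL when necessary. These works aim at the rate $d\sqrt T$, which is optimal for exponentially large action sets. \citet{lattimore2023} shows that confidence intervals around least squares must be inflated under adaptive designs.

Several of our ingredients have precedents. The weights produced by our backward pass are a preconditioned form of the decorrelating weights of \citet{deshpande2018}, and \citet{jain2021} replay data in reverse order to remove bias in system identification. Constraining an estimate by residual correlations recalls the Dantzig selector \citep{candes2007}. Our exploration distribution is the reweighted optimal design of \citet{zhu2022}, which extends inverse gap weighting. The dyadic decomposition in our proof is the one used for the Rademacher--Menshov inequality. The new parts are the audited estimator and its error bound, Theorem~\ref{thm:decomp}.

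\subsection{Organization}

Section~\ref{sec:setting} defines the model. Section~\ref{sec:lower} gives the lower bound and explains the exponent $1/4$. Section~\ref{sec:algorithm} develops the algorithm and states its regret bound, and Section~\ref{sec:time} bounds its running time. Section~\ref{sec:discussion} concludes. The proofs are in the appendices.

\section{Setting and Notation}\label{sec:setting}

For a positive semi-definite matrix $M$, let $\nm{u}_M=\sqrt{u^\top Mu}$. We write $\nm{\cdot}_2$ for the Euclidean norm, $\nm{\cdot}_{\rm op}$ for the operator norm, and $I$ for the identity matrix. The notation $\Ot$ hides factors polylogarithmic in $K$, $d$ and $T$. Throughout,
\[
r:=\min\{K,d\},\qquad D:=\min\{d,\sqrt T\}.
\]

Rounds are numbered $t=0,\dots,T-1$. In round $t$, the environment presents a nonempty set $\cA_t$ of at most $K$ vectors in the unit ball of $\R^d$. This set may depend in any way on the unknown parameter $\Ts$, on all earlier actions and rewards, and on additional randomness. Let $\cF_t$ be the $\sigma$-field generated by everything up to and including $\cA_t$. The policy picks an $\cF_t$-measurable distribution on $\cA_t$, draws $A_t$ from it, and observes
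\[
Y_t=\ip{A_t}{\Ts}+\varepsilon_t,\qquad\text{where}\quad \E[e^{s\varepsilon_t}\mid\cF_t,A_t]\le e^{s^2/2}\quad\text{for all }s\in\R.
\]
The parameter is deterministic. We assume that $\nm{\Ts}_2\le S$ for a known $S$ and that $|\ip{A}{\Ts}|\le1$ for every offered action. The regret is
\[
\Regret(T):=\sum_{t=0}^{T-1}\reg_t(A_t),\qquad \reg_t(A):=\max_{A'\in\cA_t}\ip{A'-A}{\Ts}.
\]

For $\lambda>0$, the ridge loss, the design matrix and the \emph{width} of an action are
\[
\cL_n(\Theta):=\lambda\nm{\Theta}_2^2+\sum_{t<n}\big(Y_t-\ip{A_t}{\Theta}\big)^2,\qquad
V_n:=\lambda I+\sum_{t<n}A_tA_t^\top,\qquad
\sigma_n(A):=\nm{A}_{V_n^{-1}}.
\]
The width is the posterior standard deviation used by LinTS without inflation. The matrix determinant lemma and the inequality of arithmetic and geometric means give
\begin{equation}\label{eq:potential}
\sum_{t<T}\log\big(1+\sigma_t(A_t)^2\big)=\log\det(V_T/\lambda)\le\Gamma:=d\log\Big(1+\frac{T}{\lambda d}\Big).
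\end{equation}

\section{Adaptive Action Sets Are Costly for Every Policy}\label{sec:lower}

\subsection{Intuition}

Suppose that actions have width $\sigma\approx\sqrt{d/T}$. The error of the ridge estimate has squared length about $d$ in the norm $\nm{\cdot}_{V_t}$. Following \citet{hamidi2020}, an adversary can offer an action that is partly aligned with this error, so that its reward is underestimated by $z\sigma$. To mislead an arbitrary policy, the adversary hides this action among $r-1$ decoys. Finding it takes about $r/(z\sigma)^2$ rounds, and its discovery removes about $z^2$ from the squared error. The game can thus be repeated $d/z^2$ times. The games fill the horizon when
\[
\frac{d}{z^2}\cdot\frac{r}{z^2\sigma^2}\approx T,\qquad\text{that is, when}\quad z\approx r^{1/4},
\]
and the regret is then $z\sigma T\approx r^{1/4}\sqrt{dT}$.

\subsection{A lower bound for all horizons}

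\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $K\ge2$, $d\ge1$, $T\ge1$ and every policy, there is an environment with $\nm{\Ts}_2\le1$ and standard normal noise in which
\[
\E[\Regret(T)]\ge c\min\big\{T,\ r^{1/4}\sqrt{DT}\big\}.
\]
\end{theorem}

This rate is due to \citet{jin2026} for long horizons and to \citet{abe1999} for unbounded dimension. Appendix~\ref{app:lower} gives a direct proof that covers all values of the parameters at once.

\section{Ridge Regression with Backward Audits}\label{sec:algorithm}

Ridge regression has total squared prediction error $\Ot(d)$ on the actions that are played. This allows an error of $\sqrt r$ widths in every round on an action that is played with probability $1/r$, which accounts for the factor $r^{1/2}$ in earlier bounds. We construct an estimator for which the part of the error beyond $z$ widths has total square $\Ot(d/z^2)$.

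Assume that $T=2^L$. Other horizons are handled by appending rounds with action set $\{0\}$, which at most doubles $T$. Fix $\lambda>0$ and $\delta\in(0,1/3)$, and set
\begin{equation}\label{eq:params}
\begin{aligned}
\ell&:=\log\frac{2KT(L+1)}{\delta}, &\qquad \cB&:=\lambda S^2+2\Gamma+2\log\frac{L+1}{\delta},\\
\eta&:=\sqrt{r/\ell}, & \rho&:=\sqrt{\eta\ell}=(r\ell)^{1/4},\\
\iota&:=8(L+1)\rho, & \gamma&:=(L+2)\rho\sqrt{\cB/T}.
\end{aligned}
\end{equation}
Here $\eta$ is a step size, $\iota$ is the inflation, and $\gamma$ is the amount spent on exploration per round. Note that $\ell\ge1$ and $\rho\ge1$.

Call round $t$ \emph{wide} if some $A\in\cA_t$ has $\sigma_t(A)>1/\rho$, and \emph{narrow} otherwise. In a wide round, we play such an action and set $Q_t:=0$ and $Z_t:=0$. In a narrow round, we draw $A_t$ from a distribution $p_t$ specified below and set
\[
Q_t:=\sum_{A\in\cA_t}p_t(A)AA^\top,\qquad Z_t:=A_tY_t.
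\]
In both cases $\E[Z_t\mid\cF_t]=Q_t\Ts$.

\paragraph{The backward pass.}
Let $\tau<a$. To check a candidate $\Theta$ on the actions of round $\tau$, start from $\Theta^{(a)}:=\Theta$ and take gradient steps in reverse chronological order:
\begin{equation}\label{eq:backward}
\Theta^{(t)}:=\Theta^{(t+1)}+\eta V_t^{-1}\big(Z_t-Q_t\Theta^{(t+1)}\big),\qquad t=a-1,\dots,\tau+1.
\end{equation}
The \emph{revision} $W_{\tau,a}(\Theta):=\Theta^{(\tau+1)}-\Theta$ is an observable affine function of $\Theta$. Define
\[
M_t:=I-\eta V_t^{-1}Q_t,\qquad P_{\tau,a}:=M_{\tau+1}M_{\tau+2}\cdots M_{a-1},\qquad P_{\tau,\tau+1}:=I.
\]
Since $\Ts-\Theta^{(t)}=M_t(\Ts-\Theta^{(t+1)})-\eta V_t^{-1}(Z_t-Q_t\Ts)$, unrolling \eqref{eq:backward} gives
\begin{equation}\label{eq:revision}
W_{\tau,a}(\Theta)=(I-P_{\tau,a})(\Ts-\Theta)+\eta\sum_{t=\tau+1}^{a-1}P_{\tau,t}V_t^{-1}(Z_t-Q_t\Ts).
\end{equation}
The noise of round $t$ is multiplied by a matrix that is known before that noise is drawn. In a forward pass, or in least squares, this matrix would depend on later rounds. The sum in \eqref{eq:revision} is therefore a martingale, and its inner product with an action of round $\tau$ obeys a scalar concentration inequality.

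\paragraph{Audits.}
For $a\in\{1,\dots,T\}$, let $\low(a)$ be the largest power of two dividing $a$, and put
\[
J_a:=\{a-\low(a),\dots,a-1\},\qquad a^+:=a+\low(a).
\]
Blocks $J_a$ of equal length are disjoint, so each round lies in at most $L+1$ of them. If $a<T$, then $a^+\le T$, $\low(a^+)\ge2\low(a)$, and $J_a\subset J_{a^+}$.

An \emph{audit} is a triple $(\tau,a,A)$ with $\tau\in J_a$ and $A\in\cA_\tau$. It is \emph{due} at the two times $a$ and $a^+$. A vector $\Theta$ \emph{passes} it if $|\ip{A}{W_{\tau,a}(\Theta)}|\le4\rho\,\sigma_\tau(A)$. With each audit we associate the narrower slab
\[
\cS(\tau,a,A):=\big\{\Theta:\ |\ip{A}{W_{\tau,a}(\Theta)}|\le3\rho\,\sigma_\tau(A)\big\}.
\]

\begin{lemma}[Validity of audits]\label{lem:valid}
With probability at least $1-\delta$, the slab of every audit contains $\Ts$.
\end{lemma}

The estimate $\Th_n$ minimizes $\cL_n$ over a polyhedron $\cD$, which is initially $\R^d$. Whenever the minimizer fails an audit that is due, we intersect $\cD$ with the slab of that audit and minimize again. We call this step a \emph{correction}. Until the first correction, $\Th_n$ is the ordinary ridge estimate.

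\paragraph{Choosing an action.}
In a narrow round, define
\[
u_t(A):=\ip{A}{\Th_t}+\iota\,\sigma_t(A),\qquad
\Delta_t(A):=\max_{A'\in\cA_t}u_t(A')-u_t(A),\qquad
\omega_t(A):=\frac{\gamma}{\gamma+\Delta_t(A)}.
\]
Let $q_t$ be a distribution on $\cA_t$ such that
\begin{equation}\label{eq:design}
\omega_t(A)\ip{A}{g}^2\le2r\sum_{A'\in\cA_t}q_t(A')\,\omega_t(A')\ip{A'}{g}^2\qquad\text{for all }A\in\cA_t\text{ and }g\in\R^d.
\end{equation}
If $K\le2d$, the uniform distribution satisfies \eqref{eq:design}. In general, \eqref{eq:design} holds for a $2$-approximate optimal design on the vectors $\sqrt{\omega_t(A)}\,A$. Such a design exists \citep{kiefer1960} and can be computed in $O(Kd^2\log(2dK))$ operations \citep{khachiyan1996}. The distribution $p_t$ puts mass $q_t(A)\omega_t(A)$ on each action $A$ and adds the remaining mass to a maximizer of $u_t$.

Algorithm~\ref{alg:bar} collects these steps. If $\cD$ ever becomes empty, the algorithm stops auditing and uses the estimate $0$ from then on. By Lemma~\ref{lem:valid}, this happens with probability at most $\delta$.

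\begin{algorithm}[t]
\caption{Backward-Audited Ridge (BAR)}\label{alg:bar}
\begin{algorithmic}[1]
\REQUIRE The parameters in \eqref{eq:params}.
\STATE Initialize $\cD\gets\R^d$ and $\Th_0\gets0$
\FOR{$t=0,\dots,T-1$}
\STATE Observe $\cA_t$
\IF{some $A\in\cA_t$ has $\sigma_t(A)>1/\rho$}
\STATE Play such an action
\ELSE
\STATE Play $A_t\sim p_t$
\ENDIF
\STATE Observe $Y_t$ and record $Q_t$ and $Z_t$
\STATE $\Theta\gets\argmin_{\cD}\cL_{t+1}$
\WHILE{$\Theta$ fails an audit $(\tau,a,A)$ that is due at time $t+1$}
\STATE $\cD\gets\cD\cap\cS(\tau,a,A)$ and $\Theta\gets\argmin_{\cD}\cL_{t+1}$
\ENDWHILE
\STATE $\Th_{t+1}\gets\Theta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{From hindsight to prediction.}
The estimate $\Th_\tau$ is used before any audit of round $\tau$ has taken place. We relate it to $\Ts$ through a chain of later estimates in which consecutive members pass a common audit. The next lemma bounds the total length of the links at each time scale. It holds because $\cD$ only shrinks.

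\begin{lemma}[Total movement]\label{lem:movement}
There is an event $\cE$ of probability at least $1-2\delta$ on which the conclusion of Lemma~\ref{lem:valid} holds, at most $4\cB/\rho^2$ corrections are made, and for every $k\in\{0,\dots,L\}$,
\begin{equation}\label{eq:movement}
\frac12\sum_{a\in\{0,\,2^k,\,2\cdot2^k,\dots,\,T-2^k\}}\nm{\Th_{a+2^k}-\Th_a}_{V_a}^2+\nm{\Ts-\Th_T}_{V_T}^2\le\cB.
\end{equation}
\end{lemma}

\begin{theorem}[Error of the audited estimator]\label{thm:decomp}
On $\cE$, there are vectors $G_0,\dots,G_{T-1}\in\R^d$ such that
\begin{align}
\big|\ip{A}{\Ts-\Th_t}-\ip{A}{G_t}\big|&\le\iota\,\sigma_t(A)\qquad\text{for all }t\text{ and all }A\in\cA_t,\label{eq:uniform}\\
\sum_{t<T}\nm{G_t}_{Q_t}^2&\le\frac{2(L+2)^2\cB}{\eta}.\label{eq:energy}
\end{align}
\end{theorem}

The proof applies to any $\cF_t$-measurable distributions $p_t$ and any step size $\eta\ge1/\ell$, with $\rho=\sqrt{\eta\ell}$ and $\iota=8(L+1)\rho$. Taking $\eta=z^2$ gives the trade-off announced at the start of this section. When $\cB=\Ot(d)$, the bounded part of the error costs $\Ot(\sqrt{\eta dT})$ in regret, and the part described by $G_t$ costs $\Ot(\sqrt{rdT/\eta})$. The choice of $\eta$ in \eqref{eq:params} balances the two.

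\begin{theorem}[Regret of BAR]\label{thm:regret}
In every environment of Section~\ref{sec:setting}, with probability at least $1-3\delta$,
\[
\Regret(T)\le29\,(L+2)\,(r\ell)^{1/4}\sqrt{\cB\,T}.
\]
\end{theorem}

\begin{corollary}[Minimax optimality]\label{cor:minimax}
Let $S=1$ and $T\ge2$. With $\lambda=D$ and $\delta=1/(4T)$, BAR satisfies
\[
\E[\Regret(T)]=O\Big(\min\Big\{T,\ \big(r\log(KT)\big)^{1/4}\sqrt{DT}\,\log^{3/2}T\Big\}\Big).
\]
\end{corollary}

This matches Theorem~\ref{thm:lower} up to logarithmic factors and proves \eqref{eq:rate}. The factor $(\log K)^{1/4}$ also appears in the lower bound of \citet{jin2026} for $K\ge d$.

\begin{remark}[Kernels]
The proof of Theorem~\ref{thm:regret} uses the dimension only through \eqref{eq:potential} and \eqref{eq:design}. It therefore holds in a reproducing kernel Hilbert space, with $r=K$, with uniform $q_t$, and with $\Gamma$ any deterministic bound on the left side of \eqref{eq:potential}. The regret is $\Ot(K^{1/4}\sqrt{(\lambda S^2+\Gamma+1)T})$. All computations take place in the span of the at most $KT$ observed actions, so the running time remains polynomial.
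\end{remark}

\begin{remark}[Posterior samples]
The proof uses only two properties of the index: $u_t(A)-\ip{A}{\Th_t}$ is at least $\iota\sigma_t(A)$ for an optimal action, and at most a fixed multiple of $\iota\sigma_t(A)$ for every action. Suppose that $u_t(A)$ is instead the largest value of $\ip{A}{\cdot}$ over $\lceil7\log(T/\delta)\rceil$ independent draws from $\cN(\Th_t,\iota^2V_t^{-1})$, which we include in $\cF_t$. By Gaussian tail bounds, both properties then hold in all rounds with probability at least $1-2\delta$, with a multiple $O(\sqrt\ell)$. This sampling version uses the same inflation $\iota=\Ot(r^{1/4})$, and its regret bound is larger by a factor $O(\sqrt\ell)$.
\end{remark}

\section{Running Time}\label{sec:time}

We count arithmetic operations on real numbers and calls to a solver for convex quadratic programs. Such programs are solvable in polynomial time \citep{kozlov1980}.

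\begin{proposition}\label{prop:time}
Let $N$ be the number of corrections. BAR solves at most $T+N$ convex quadratic programs, each with $d$ variables and at most $2N$ inequalities, and performs
\[
O\Big(TKd^2\log(2dK)+T(L+N+1)(d^2+Kd)\Big)
\]
other operations. On every sample path $N\le KT(L+1)$, and on $\cE$ we have $N\le4\cB/\rho^2$.
\end{proposition}

In the setting of Corollary~\ref{cor:minimax}, $N=\Ot(d/\sqrt r)$ with high probability. The amortized cost of a round is then $\Ot(Kd^2+d^3)$ operations and $\Ot(1)$ quadratic programs with $\Ot(d)$ constraints.

\section{Conclusion and Discussion}\label{sec:discussion}

For linear bandits with listed, adaptively chosen actions, polynomial time suffices to attain the minimax regret up to logarithmic factors. The bias that motivates the usual $\sqrt d$ inflation can be detected from later data and removed by a small number of linear constraints. What remains is an inflation of $\Ot(\min\{K,d\}^{1/4})$, and the corresponding regret is unavoidable for every policy.

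Our results are theoretical. We have not optimized the constants or the logarithmic factors, and we make no claim about empirical performance, which \citet{jin2026} also asks about. The algorithm reads every action, so it is not meant for exponentially large sets given by an optimization oracle. It also uses the same inflation whether or not the action sets adapt. We do not know whether a single policy can have regret $\Ot(\sqrt{dT})$ when the sets are fixed in advance and $\Ot(r^{1/4}\sqrt{dT})$ when they are not.

\appendix

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k:=\min\{K,d,T\}$. If $k<r$, then $k=T<d$ and $k^{1/4}\sqrt{DT}=T$. It is therefore enough to prove a lower bound of order $k^{1/4}\sqrt{DT}$. Let $k_0$ be a large absolute constant. In both cases below, the environment runs $m\le T$ games of $n:=\lfloor T/m\rfloor$ rounds each, so that $mn\ge T/2$, and offers $\{0\}$ in any remaining rounds.

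\emph{The case $k<k_0$.}
Take $m=\lfloor D\rfloor$ and $\Delta=\frac12\sqrt{m/T}$. Let the first $m$ coordinates of $\Ts$ be independent and uniform on $\{\pm\Delta\}$, and let the others be zero. Then $\nm{\Ts}_2\le1$. Game $j$ offers $\{e_j,-e_j\}$. The laws of its rewards under the two signs have Kullback--Leibler divergence at most $2n\Delta^2\le\frac12$. By Pinsker's inequality, each round has a mistake with probability at least $\frac14$. The expected regret is thus at least $mn\Delta/2\ge\sqrt{mT}/8$, which suffices.

\emph{The case $k\ge k_0$: construction.}
Set
\[
\kappa:=2^{-12},\qquad m:=\lfloor D/\sqrt k\rfloor\ge1,\qquad s:=\frac{\kappa D}{\sqrt{dT}},\qquad \alpha:=\frac1{\sqrt{2m}},\qquad \Delta:=\alpha s\sqrt d.
\]
Since $D/(2\sqrt k)\le m\le D/\sqrt k$, we have
\begin{equation}\label{eq:lbparams}
T\le d/s^2,\qquad n\Delta^2\le2\kappa^2k,\qquad s\le\sqrt2\,k^{-1/4}\Delta,\qquad T\Delta\ge\kappa k^{1/4}\sqrt{DT/2}.
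\end{equation}
Draw $\Ts\sim\cN(0,s^2I)$. We restrict to the unit ball at the end. Each game has a matrix $X=[X_1,\dots,X_k]$ and a hidden index $b^\star$. Let $\cG_j$ be generated by the random seed of the policy and by the matrices, hidden indices and rewards of the games before $j$.

Suppose inductively that $\Ts\sim\cN(\mu_j,C_j)$ given $\cG_j$, where $\mu_1=0$ and $C_1=s^2I$. In game $j$, the environment draws $b^\star$ uniformly from $\{1,\dots,k\}$ and independent standard normal vectors $\zeta_1,\dots,\zeta_k$. It sets
\[
X_b:=\frac{\zeta_b}{4\sqrt d}\quad(b\ne b^\star),\qquad
X_{b^\star}:=\frac{\alpha C_j^{-1/2}(\Ts-\mu_j)+\sqrt{1-\alpha^2}\,\zeta_{b^\star}}{4\sqrt d}.
\]
Let $\chi$ be the indicator of the event $\nm{X}_{\rm op}\le1$. The game offers $\{X_1,\dots,X_k\}$ if $\chi=1$ and $\{0\}$ otherwise, so all actions lie in the unit ball. Put $H:=4\alpha\sqrt d\,C_j^{1/2}$ and write
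\[
\Ts=\Theta^\circ+HX_{b^\star}.
\]
By Gaussian conditioning, given $\cG_j$, the variables $X$, $b^\star$ and $\Theta^\circ$ are independent, the matrix $4\sqrt d\,X$ has independent standard normal entries, and $\Theta^\circ\sim\cN(\mu_j,(1-\alpha^2)C_j)$. The posterior after the game is therefore Gaussian, with
\[
C_{j+1}^{-1}=(1-\alpha^2)^{-1}C_j^{-1}+\sum_{t\text{ in game }j}A_tA_t^\top.
\]
Its parameters depend only on the matrices, hidden indices, actions and rewards, so the environment can compute them. This completes the induction.

The recursion gives $C_j\preceq s^2I$ and $\tr C_j^{-1}\le(1-\alpha^2)^{-m}(d/s^2+T)\le4d/s^2$. By Jensen's inequality, $\tr C_j^{1/2}\ge ds/2$. Hence
\begin{equation}\label{eq:H}
\nm{H}_{\rm op}\le4\Delta,\qquad \tr H\ge2d\Delta.
\end{equation}

\emph{Regret of one round.}
In round $t$ of game $j$, the regret is at least $\chi\ip{X_{b^\star}-A_t}{\Theta^\circ+HX_{b^\star}}$. We bound the four resulting terms.

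First, $\E[\chi\ip{X_{b^\star}}{\Theta^\circ}]=0$, by independence and the symmetry $X\mapsto-X$.

Second, a $d\times k$ standard normal matrix has operator norm above $\sqrt d+\sqrt k+x$ with probability at most $e^{-x^2/2}$ \citep[Theorem II.13]{davidson2001}. Thus $\chi=0$ with probability at most $e^{-2d}$, and the Cauchy--Schwarz inequality gives $\E[\chi\nm{X_{b^\star}}_2^2]\ge(1-\sqrt3e^{-d})/16\ge1/32$. By rotation invariance, $\E[\chi X_{b^\star}X_{b^\star}^\top\mid\cG_j]\succeq I/(32d)$. Together with \eqref{eq:H}, this yields
\[
\E[\chi\ip{X_{b^\star}}{HX_{b^\star}}]\ge\Delta/16.
\]

Third, $X$ is independent of $\Theta^\circ$, and $\E\nm{\Theta^\circ}_2^2\le\E\nm{\Ts}_2^2=s^2d$. The Gaussian maximal inequality and \eqref{eq:lbparams} give
\[
\E[\chi\ip{A_t}{\Theta^\circ}]\le\E\max_b|\ip{X_b}{\Theta^\circ}|\le\frac s4\sqrt{2\log(2k)}\le\frac\Delta2k^{-1/4}\sqrt{\log(2k)}.
\]

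Fourth, condition on $\cG_j$, $\Theta^\circ$ and $X$, with $\chi=1$. Let $\mathsf P_b$ be the law of the rewards of this game before round $t$ when $b^\star=b$. Let $\mathsf P_0$ be their law when the parameter is $\Theta^\circ$. By the chain rule and \eqref{eq:lbparams}, with $t'$ ranging over those rounds,
\[
\frac1k\sum_{b=1}^k\KL(\mathsf P_0\,\|\,\mathsf P_b)=\frac1{2k}\E_{\mathsf P_0}\sum_{t'}\nm{X^\top HA_{t'}}_2^2\le\frac{8n\Delta^2}{k}\le16\kappa^2.
\]
Let $\pi\in\R^k$ be the posterior of $b^\star$ given these rewards, let $\pi_0$ be the uniform distribution, and let $\overline{\mathsf P}=\frac1k\sum_{b=1}^k\mathsf P_b$. The triangle, Pinsker and Jensen inequalities give
\[
\E\nm{\pi-\pi_0}_1=\frac1k\sum_{b=1}^k\nm{\mathsf P_b-\overline{\mathsf P}}_1\le\frac2k\sum_{b=1}^k\nm{\mathsf P_b-\mathsf P_0}_1\le12\kappa.
\]
The action $A_t$ is determined by the conditioning and these rewards. Therefore
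\[
\E[\chi\ip{A_t}{HX_{b^\star}}]=\E[\chi\ip{A_t}{HX\pi}]\le4\Delta\,\E[\chi\nm{\pi}_2]\le4\Delta\big(k^{-1/2}+12\kappa\big).
\]

We have $48\kappa\le1/64$, and $\frac12k^{-1/4}\sqrt{\log(2k)}+4k^{-1/2}\le1/64$ when $k_0$ is large. Each round of each game thus has expected regret at least $\Delta/32$, and the total is at least $T\Delta/64$.

\emph{Restriction to the unit ball.}
Since $s\sqrt d\le\frac12$, Gaussian concentration shows that $\nm{\Ts}_2>1$ with probability at most $e^{-d/2}$. The regret never exceeds $2T\nm{\Ts}_2$. By the Cauchy--Schwarz inequality, this event contributes at most
\[
2Ts\sqrt d\,e^{-d/4}\le2\sqrt{2d}\,e^{-d/4}\,T\Delta\le T\Delta/128,
\]
where we used $m\le d$ and $d\ge k_0$. Some $\Ts$ in the unit ball therefore has expected regret at least $T\Delta/128$. The last inequality in \eqref{eq:lbparams} completes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:algorithm}}\label{app:upper}

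We first record a deterministic property of the backward pass. Part (a) controls its bias and part (b) controls its noise.

\begin{lemma}[Contraction]\label{lem:contract}
For every $t$, we have $\eta Q_t\preceq V_t$. Moreover:
\begin{enumerate}
\item[(a)] For all $a\le T$ and $u\in\R^d$,\quad $\eta\sum_{\tau<a}\nm{P_{\tau,a}u}_{Q_\tau}^2\le\nm{u}_{V_a}^2$.
\item[(b)] Fix $\tau$ and $A\in\R^d$, and let $v_t:=P_{\tau,t}^\top A$ for $t>\tau$. For all $a\in\{\tau+1,\dots,T\}$,
\[
\nm{v_a}_{V_a^{-1}}^2+\eta\sum_{t=\tau+1}^{a-1}\nm{V_t^{-1}v_t}_{Q_t}^2\le\sigma_\tau(A)^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In a narrow round, every $A\in\cA_t$ satisfies $AA^\top\preceq\sigma_t(A)^2V_t\preceq V_t/(\eta\ell)$. In a wide round, $Q_t=0$. Thus $\eta Q_t\preceq V_t$ in all rounds, and consequently $\eta Q_tV_t^{-1}Q_t\preceq Q_t$. Expanding the square gives
\begin{equation}\label{eq:onestep}
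\nm{M_tu}_{V_t}^2=\nm{u}_{V_t}^2-2\eta\nm{u}_{Q_t}^2+\eta^2u^\top Q_tV_t^{-1}Q_tu\le\nm{u}_{V_t}^2-\eta\nm{u}_{Q_t}^2.
\end{equation}

For (a), put $u_{a-1}=u$ and $u_{\tau-1}=M_\tau u_\tau$, so that $u_\tau=P_{\tau,a}u$. By \eqref{eq:onestep} and $V_\tau\preceq V_{\tau+1}$,
\[
\eta\nm{u_\tau}_{Q_\tau}^2\le\nm{u_\tau}_{V_{\tau+1}}^2-\nm{u_{\tau-1}}_{V_\tau}^2,
\]
and the sum over $\tau<a$ telescopes.

For (b), note that $v_{t+1}=M_t^\top v_t$, and hence $V_t^{-1}v_{t+1}=M_tV_t^{-1}v_t$. Applying \eqref{eq:onestep} to $u=V_t^{-1}v_t$ gives
\[
\nm{v_{t+1}}_{V_{t+1}^{-1}}^2\le\nm{v_{t+1}}_{V_t^{-1}}^2\le\nm{v_t}_{V_t^{-1}}^2-\eta\nm{V_t^{-1}v_t}_{Q_t}^2.
\]
Sum over $t$ and use $\nm{v_{\tau+1}}_{V_{\tau+1}^{-1}}\le\sigma_\tau(A)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Fix $a$, a round $\tau\in J_a$, and a position in the list $\cA_\tau$. The action $A$ in that position is $\cF_\tau$-measurable. If there is no such action, or if $A=0$, there is nothing to prove. Let $\sigma:=\sigma_\tau(A)$, and let $v_t$ be as in Lemma~\ref{lem:contract}(b). The vector $v_t$ is $\cF_t$-measurable. Set $c_t:=\eta\ip{V_t^{-1}v_t}{A_t}$ in narrow rounds and $c_t:=0$ in wide rounds. By \eqref{eq:revision},
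\[
\ip{A}{W_{\tau,a}(\Ts)}=\sum_{t=\tau+1}^{a-1}\xi_t,\qquad \xi_t:=c_tY_t-\E[c_tY_t\mid\cF_t].
\]
Lemma~\ref{lem:contract}(b) and the definition of a narrow round give
\begin{equation}\label{eq:cbounds}
|c_t|\le\frac{\eta\sigma}{\rho},\qquad \sum_{t=\tau+1}^{a-1}\E[c_t^2\mid\cF_t]=\eta^2\sum_{t=\tau+1}^{a-1}\nm{V_t^{-1}v_t}_{Q_t}^2\le\eta\sigma^2.
\end{equation}

Let $s:=\rho/(2\eta\sigma)$, which is $\cF_\tau$-measurable and satisfies $|sc_t|\le\frac12$. Put $y_t:=sc_t\ip{A_t}{\Ts}+s^2c_t^2/2$. Then $|y_t|\le\frac54|sc_t|\le1$. Using the noise assumption and the inequality $e^y\le1+y+\frac34y^2$ for $y\le1$, we get
\[
\E[e^{sc_tY_t}\mid\cF_t]\le\E[e^{y_t}\mid\cF_t]\le1+s\,\E[c_tY_t\mid\cF_t]+2s^2\,\E[c_t^2\mid\cF_t].
\]
Hence $\E[e^{s\xi_t}\mid\cF_t]\le\exp(2s^2\E[c_t^2\mid\cF_t])$. Apply Markov's inequality to the resulting exponential supermartingale and use \eqref{eq:cbounds}. With probability at least $1-e^{-\ell}$,
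\[
\sum_t\xi_t\le2s\eta\sigma^2+\frac\ell s=\rho\sigma+\frac{2\eta\ell\sigma}{\rho}=3\rho\sigma.
\]
The same argument applies to $-A$. A union bound over the two signs and the at most $KT(L+1)$ audits completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:movement}]
For $a<b$, define
\[
\Psi_{a,b}:=\sum_{t=a}^{b-1}\varepsilon_t^2-\min_{\Theta\in\R^d}\Big\{\tfrac12\nm{\Theta-\Th_a}_{V_a}^2+\sum_{t=a}^{b-1}\big(Y_t-\ip{A_t}{\Theta}\big)^2\Big\}.
\]
Lemma~\ref{lem:mixture} in Appendix~\ref{app:aux} shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:psi}
\sum_{a\in\{0,\,2^k,\dots,\,T-2^k\}}\Psi_{a,a+2^k}\le2\Gamma+2\log\frac{L+1}{\delta}\qquad\text{for all }k\in\{0,\dots,L\}.
\end{equation}
Let $\cE$ be the intersection of this event with that of Lemma~\ref{lem:valid}, and work on $\cE$.

Let $\cD_n$ be the polyhedron over which $\Th_n$ minimizes $\cL_n$. These sets decrease with $n$ and contain $\Ts$. Since $\cL_a$ is quadratic with Hessian $2V_a$, the first-order optimality condition gives
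\begin{equation}\label{eq:strong}
\cL_a(\Theta)\ge\cL_a(\Th_a)+\nm{\Theta-\Th_a}_{V_a}^2\qquad\text{for all }\Theta\in\cD_a.
\end{equation}
Add the losses of rounds $a,\dots,b-1$ and use the definition of $\Psi_{a,b}$. For all $\Theta\in\cD_a$,
\begin{equation}\label{eq:block}
\cL_b(\Theta)\ge\cL_a(\Th_a)+\tfrac12\nm{\Theta-\Th_a}_{V_a}^2+\sum_{t=a}^{b-1}\varepsilon_t^2-\Psi_{a,b}.
\end{equation}
We also have $\cL_0(\Th_0)=0$ and, by \eqref{eq:strong},
\begin{equation}\label{eq:end}
\cL_T(\Th_T)+\nm{\Ts-\Th_T}_{V_T}^2\le\cL_T(\Ts)\le\lambda S^2+\sum_{t<T}\varepsilon_t^2.
\end{equation}
Take $b=a+2^k$ and $\Theta=\Th_b$ in \eqref{eq:block}, and sum over $a\in\{0,2^k,\dots,T-2^k\}$. The losses telescope. Combining the result with \eqref{eq:psi} and \eqref{eq:end} gives \eqref{eq:movement}.

It remains to count corrections. Suppose that at time $n$ the audit $(\tau,a,A)$ moves the minimizer from $\Theta$ to $\Theta'$. Then $A\ne0$, the vector $\Theta$ fails the audit, and $\Theta'$ lies in its slab. By \eqref{eq:revision},
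\[
\big|\ip{A-P_{\tau,a}^\top A}{\Theta'-\Theta}\big|\ge\rho\,\sigma_\tau(A).
\]
Since $n\ge a$, Lemma~\ref{lem:contract}(b) gives $\nm{A-P_{\tau,a}^\top A}_{V_n^{-1}}\le2\sigma_\tau(A)$. Hence $\nm{\Theta'-\Theta}_{V_n}\ge\rho/2$. As in \eqref{eq:strong}, the correction increases the minimum of $\cL_n$ by at least $\rho^2/4$.

Let $N_n$ be the number of corrections at time $n$. Apply \eqref{eq:block} with $a=n-1$ and $b=n$ to the minimizer computed before these corrections. This gives
\[
\cL_n(\Th_n)\ge\cL_{n-1}(\Th_{n-1})+\varepsilon_{n-1}^2-\Psi_{n-1,n}+N_n\rho^2/4.
\]
Summing over $n$ and using \eqref{eq:psi} and \eqref{eq:end} shows that $\sum_nN_n\le4\cB/\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Work on $\cE$. Put $U_a:=\Th_{a^+}-\Th_a$ for $1\le a<T$, and $U_T:=\Ts-\Th_T$.

Consider an audit $(\tau,a,A)$. If $a<T$, both $\Th_a$ and $\Th_{a^+}$ pass it, because it is due at both times. If $a=T$, both $\Th_T$ and $\Ts$ pass it. By \eqref{eq:revision}, the two revisions differ by $(I-P_{\tau,a})U_a$. Therefore
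\begin{equation}\label{eq:link}
\big|\ip{A}{U_a-P_{\tau,a}U_a}\big|\le8\rho\,\sigma_\tau(A)\qquad\text{for all }\tau\in J_a\text{ and }A\in\cA_\tau.
\end{equation}

Now fix $\tau$. Let $a_1:=\tau+1$ and $a_{i+1}:=a_i^+$, stopping at $a_m=T$. Since $\low(a_i)$ at least doubles at each step, $m\le L+1$. Since $\tau\in J_{a_1}$ and the blocks are nested, $\tau\in J_{a_i}$ for all $i$. We have
\[
\Ts-\Th_\tau=(\Th_{\tau+1}-\Th_\tau)+\sum_{i=1}^mU_{a_i},
\]
and we define
\[
G_\tau:=(\Th_{\tau+1}-\Th_\tau)+\sum_{i=1}^mP_{\tau,a_i}U_{a_i}.
\]
Summing \eqref{eq:link} along the chain proves \eqref{eq:uniform}.

The vector $G_\tau$ is a sum of at most $L+2$ terms. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:contract},
\begin{align*}
\eta\sum_{\tau<T}\nm{G_\tau}_{Q_\tau}^2
&\le(L+2)\Big(\eta\sum_{\tau<T}\nm{\Th_{\tau+1}-\Th_\tau}_{Q_\tau}^2+\eta\sum_{a=1}^T\sum_{\tau\in J_a}\nm{P_{\tau,a}U_a}_{Q_\tau}^2\Big)\\
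&\le(L+2)\Big(\sum_{\tau<T}\nm{\Th_{\tau+1}-\Th_\tau}_{V_\tau}^2+\sum_{a=1}^T\nm{U_a}_{V_a}^2\Big).
\end{align*}
By \eqref{eq:movement}, the first sum is at most $2\cB$. In the second sum, the terms with $\low(a)=2^k$ contribute at most $2\cB$ for each $k<L$, and the term $a=T$ contributes at most $\cB$. The expression in parentheses is thus at most $(2L+3)\cB$, which proves \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Define $f_t(A):=\reg_t(A)-2\iota\min\{1,\sigma_t(A)\}$. By \eqref{eq:potential}, the inequality $\min\{1,x\}\le2\log(1+x)$, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:split}
\Regret(T)\le\sum_{t<T}f_t(A_t)+2\iota\sqrt{2\Gamma T}\le\sum_{t<T}f_t(A_t)+16(L+2)\rho\sqrt{\cB T}.
\end{equation}
In a wide round, $f_t(A_t)\le2-2\iota/\rho\le0$.

In a narrow round, let $\bar f_t:=\sum_Ap_t(A)f_t(A)=\E[f_t(A_t)\mid\cF_t]$. The function $f_t$ takes values in $[-16(L+1),2]$, an interval of length at most $16(L+2)$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
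\begin{equation}\label{eq:azuma}
\sum_{t\text{ narrow}}\big(f_t(A_t)-\bar f_t\big)\le16(L+2)\sqrt{\tfrac12T\log(1/\delta)}\le8(L+2)\rho\sqrt{\cB T}.
\end{equation}

We now bound $\bar f_t$ on $\cE$. The argument holds on each sample path, so it does not matter that $G_t$ depends on later rounds. Let $A_t^\star$ be an optimal action. By \eqref{eq:uniform}, for every $A\in\cA_t$,
\[
\ip{A_t^\star}{\Ts}\le u_t(A_t^\star)+\ip{A_t^\star}{G_t},\qquad
\ip{A}{\Ts}\ge u_t(A)-2\iota\sigma_t(A)+\ip{A}{G_t}.
\]
Subtract and average over $p_t$. Since $\sigma_t(A)\le1$ in a narrow round,
\begin{equation}\label{eq:oneround}
\bar f_t\le\sum_Ap_t(A)\Delta_t(A)-\Delta_t(A_t^\star)+\ip{A_t^\star}{G_t}+\nm{G_t}_{Q_t}.
\end{equation}
The first term equals $\sum_Aq_t(A)\omega_t(A)\Delta_t(A)$ and is at most $\gamma$. Since $p_t\ge q_t\omega_t$, condition \eqref{eq:design} gives
\[
\ip{A_t^\star}{G_t}\le\sqrt{\big(\gamma+\Delta_t(A_t^\star)\big)\frac{2r}{\gamma}\nm{G_t}_{Q_t}^2}\le\gamma+\Delta_t(A_t^\star)+\frac{r}{2\gamma}\nm{G_t}_{Q_t}^2.
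\]
Finally, $\nm{G_t}_{Q_t}\le\gamma+\nm{G_t}_{Q_t}^2/(4\gamma)$. Substituting into \eqref{eq:oneround} gives $\bar f_t\le3\gamma+(r/\gamma)\nm{G_t}_{Q_t}^2$. By \eqref{eq:energy} and the identity $r/\eta=\rho^2$,
\[
\sum_{t\text{ narrow}}\bar f_t\le3\gamma T+\frac{2(L+2)^2\rho^2\cB}{\gamma}=5(L+2)\rho\sqrt{\cB T}.
\]
Together with \eqref{eq:split} and \eqref{eq:azuma}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
After padding, the horizon is at most $2T$. If $d\le\sqrt T$, then $\Gamma\le d\log(1+2T)$. Otherwise $\lambda=\sqrt T$ and $\Gamma\le2T/\lambda=2\sqrt T$. In both cases $\cB=O(D\log T)$ and $\ell=O(\log(KT))$. The regret never exceeds $2T$, so the failure event of Theorem~\ref{thm:regret} contributes at most $2$ to the expectation.
\end{proof}

\section{Auxiliary Proofs}\label{app:aux}

The following lemma combines a standard identity for online ridge regression \citep{zhdanov2013} with the method of mixtures, as used by \citet{abbasi2011}.

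\begin{lemma}\label{lem:mixture}
The bounds in \eqref{eq:psi} hold simultaneously with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Fix $k$ and one block $\{a,\dots,b-1\}$, where $b=a+2^k$. For a positive definite $\Lambda$, completing the square gives
\[
\nm{\Theta-w}_\Lambda^2+\big(y-\ip{A}{\Theta}\big)^2=\nm{\Theta-w'}_{\Lambda+AA^\top}^2+\frac{(y-\ip{A}{w})^2}{1+\nm{A}_{\Lambda^{-1}}^2},
\]
where $w'=(\Lambda+AA^\top)^{-1}(\Lambda w+Ay)$. Apply this identity to rounds $a,\dots,b-1$ in turn, starting from $w_a=\Th_a$ and $\Lambda_a=\frac12V_a$. It produces $\cF_t$-measurable pairs $(w_t,\Lambda_t)$ with $\Lambda_t\succeq\frac12V_t$. With $m_t:=\ip{A_t}{w_t-\Ts}$ and $s_t:=\nm{A_t}_{\Lambda_t^{-1}}^2$, we obtain
\[
\Psi_{a,b}=\sum_{t=a}^{b-1}\psi_t,\qquad \psi_t:=\varepsilon_t^2-\frac{(\varepsilon_t-m_t)^2}{1+s_t}.
\]
A one-dimensional Gaussian integral shows that
\[
\frac{e^{\psi_t/2}}{\sqrt{1+s_t}}=\E_{x\sim\cN(m_t,s_t)}\big[e^{x\varepsilon_t-x^2/2}\big].
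\]
Both $m_t$ and $s_t$ are determined by $\cF_t$ and $A_t$, so the right side has conditional mean at most one. Multiply over all rounds of all blocks and apply Markov's inequality. With probability at least $1-\delta/(L+1)$,
\[
\sum_{t<T}\psi_t\le\sum_{t<T}\log(1+s_t)+2\log\frac{L+1}{\delta}.
\]
Since $s_t\le2\sigma_t(A_t)^2$, we have $\log(1+s_t)\le2\log(1+\sigma_t(A_t)^2)$. The sum on the right is therefore at most $2\Gamma$ by \eqref{eq:potential}. A union bound over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
One quadratic program is solved per round and one per correction. Once a slab has been added, every later minimizer passes its audit. Hence $N$ is at most the number of audits, which is at most $KT(L+1)$. The bound on $\cE$ is part of Lemma~\ref{lem:movement}.

Updating $V_t^{-1}$ and computing the widths, $q_t$ and $Q_t$ takes $O(Kd^2\log(2dK))$ operations per round. For a given $\Theta$, a single run of \eqref{eq:backward} evaluates all audits of the block $J_a$ in $O(|J_a|(d^2+Kd))$ operations. The normal vector $A-P_{\tau,a}^\top A$ of a slab can be computed within the same bound. Each block is due at most twice, and the blocks have total length at most $T(L+1)$. A correction at time $n$ requires checking again the blocks due at that time. These have distinct lengths that are powers of two, so their total length is less than $2T$. Adding these costs gives the claim.
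\end{proof}

\end{document}
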